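# Muon can learn unbalanced solutions in matrix factorization from vanishing initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rhee, Simon and Karkada (2026) argue that Muon, started from small weights, solves $\min_{P,Q}\|M-PQ^\top\|_F^2$ with balanced factors. We show that balance can be lost when training continues after the singular values saturate. Our results concern full-batch Muon with exact orthogonalization and no momentum, with initialization scale $\alpha$ and learning rate $\eta$.

1. For the $2\times2$ identity, $\|P\|_F/\|Q\|_F$ can settle above $1+c$, where $c>0$ does not shrink with $\alpha$ or $\eta$. At a constant learning rate this happens on an open set of small initializations. Under a designed nonincreasing schedule that varies by at most 1%, it happens with constant probability from Gaussian initialization, for any fixed ratio $\alpha/\eta$.
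2. For square factors of any size $n\ge2$ and every small $\eta$, there is an open set of targets, with two close singular values, on which $\|P^\top P-Q^\top Q\|_F^2$ ends at order $\eta$ even as $\alpha\to0$. This holds with probability at least $\frac12-o(1)$, at a learning rate that is constant after two warm-up steps.
3. For square or tall factors and any constant learning rate, Muon never increases a *staggered loss*. Once bounded factors reach residual $O(\eta)$, their spectra therefore stay within a constant of each other. By the first result, this order is optimal.

## 1 Introduction

Muon (Jordan et al., 2024) replaces each gradient matrix by its polar factor. Rhee, Simon and Karkada (2026), hereafter RSK, give a heuristic account of its behavior in matrix factorization. The factors first align. Their singular values then grow at a common speed and finally oscillate about their targets.

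After alignment, the flow conserves $\sqrt{P^\top P}-\sqrt{Q^\top Q}$. RSK therefore predict that the *balance defect* $\|P^\top P-Q^\top Q\|_F^2$ vanishes like $\alpha^2$. When the initial steps exceed $\alpha$, they replace $\alpha$ by the effective scale $\max(\alpha,\eta)$.

We ask whether this prediction can become a guarantee that holds for all training times. It cannot. The aligned oscillation can be unstable, and two modes can then interact in either of two ways.

| | Two modes in phase | Two modes out of phase |
|---|---|---|
| Target | $I_2$ | an open set with two close singular values |
| Gaussian initialization | $\alpha\asymp\eta\to0$ | $\alpha\to0$ at fixed small $\eta$ |
| Schedule | a staircase in $[0.99\eta,\eta]$ | constant after two warm-up steps |
| Probability | bounded below | at least $\frac12-o(1)$ |
| Final balance defect | $\Theta(1)$ (Theorem 2) | $\Theta(\eta)$ (Theorem 7) |

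Both effects have the same cause. Muon descends a loss that pairs each factor with the *next* iterate of the other (Theorem 1). During oscillation, some components of the factors are frozen, and Muon lowers this loss by unbalancing the remaining components.

### 1.1 Setup and notation

The loss is $\mathcal L=\frac12\|R\|_F^2$, where $R=M-PQ^\top$, $M\in\mathbb R^{n\times n}$ and $P,Q\in\mathbb R^{n\times d}$ with $d\le n$. A prime denotes the next iterate. The update is
$$P'=P+\eta U,\qquad Q'=Q+\eta V,\qquad U=\widehat{RQ},\qquad V=\widehat{R^\top P}.$$
Here $\widehat G$ has orthonormal columns and $G=\widehat GH$ with $H\succeq0$. Any such choice is allowed when $G$ is rank deficient. In our examples $d=n$ and the gradients are invertible. For a complex number, $\hat z=z/|z|$.

Gaussian initialization means independent $\mathcal N(0,\alpha^2/n)$ entries. A *two-cycle* is an orbit with $U'=-U$ and $V'=-V$. We write $\sigma(P)$ for the vector of ordered singular values.

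## 2 Related Work

**Muon in matrix factorization.** RSK is the closest work, and the warm-up in Section 6 adapts their two-step alignment schedule. Kang et al. (2026) analyze a smoothed Muon flow and prove balance from vanishing initialization in the rank-one case. Ma et al. (2026) prove convergence under geometric annealing for a single tied factor. Sabanayagam and Lucey (2026) assume balance and alignment. These results do not address the stability of the discrete oscillation with two independent factors.

**Balance under gradient descent.** Gradient flow conserves $P^\top P-Q^\top Q$ (Du et al., 2018). Large steps and oscillations can improve balance (Wang et al., 2022; Ghosh et al., 2025), and normalized gradient descent drifts toward flatter minima (Arora et al., 2022). In our examples, oscillation moves Muon away from balance.

**Two-cycles.** Gonon et al. (2026) and Kumar (2026) study Muon's two-cycles on quadratics. Energies that pair consecutive states are classical for synchronous threshold networks (Goles-Chacc et al., 1985), and the staggered loss borrows that idea. Appendix B uses standard invariant-manifold arguments (Shub, 1987), which we spell out.

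## 3 Learning dynamics without alignment

Define the staggered residuals and the staggered loss by
$$T=M-P'Q^\top,\qquad \tilde T=M-PQ'^\top,\qquad S=\|T\|_F^2+\|\tilde T\|_F^2 .$$
They are functions of the current state and learning rate, and
$$R=T+\eta UQ^\top,\qquad R'=\tilde T-\eta UQ'^\top. \tag{1}$$

**Theorem 1.** *Let $d\le n$ and let the learning rate be constant. If $s$ is the least singular value of the two gradients at $(P',Q')$, then*
$$S-S'\ \ge\ \eta s\big(\|U+U'\|_F^2+\|V+V'\|_F^2\big). \tag{2}$$
*Moreover, $\|\sigma(P)-\sigma(Q)\|_2\le\sqrt{2S}/\eta$. In particular, if at some time $\|P\|_F,\|Q\|_F\le K$ and $\|R\|_F\le K\eta$, then $\|\sigma(P)-\sigma(Q)\|_2\le4K$ at all later times.*

*Proof.* By (1), $\tilde T=R'+\eta UQ'^\top$ and $T'=R'-\eta U'Q'^\top$. Both $UQ'^\top$ and $U'Q'^\top$ have norm $\|Q'\|_F$. Writing $R'Q'=U'H$, we obtain
$$\|\tilde T\|_F^2-\|T'\|_F^2=2\eta\langle R'Q',U+U'\rangle=\eta\operatorname{Tr}\big[H(U+U')^\top(U+U')\big].$$
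Adding the same identity for the other factor gives (2).

Next, $\tilde T-T=\eta(UQ^\top-PV^\top)$, and the two matrices on the right have the nonzero singular values of $Q$ and $P$. The second claim follows from the inequality $\|\sigma(X)-\sigma(Y)\|_2\le\|X-Y\|_F$ (Mirsky, 1960). The hypotheses of the last claim give $S\le8K^2\eta^2$. ∎

If the singular values of the gradients stay bounded below, then (2) forces $U+U'\to0$ and $V+V'\to0$. Every limit point then lies on a two-cycle.

### 3.1 Two modes in complex coordinates

Write $[z,u]$ for the real $2\times2$ matrix that acts on $\mathbb C$ by $\zeta\mapsto z\zeta+u\bar\zeta$. Its singular values are $\big||z|\pm|u|\big|$ and its determinant is $|z|^2-|u|^2$. Its polar factor is the rotation $[\hat z,0]$ if the determinant is positive, and the reflection $[0,\hat u]$ if it is negative. Each Muon step therefore leaves half of each factor unchanged.

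Let $P=[z,u]$, $Q=[y,v]$ and $M=\operatorname{diag}(\mu+\nu,\mu-\nu)=[\mu,\nu]$. Then $R=[\rho,\omega]$ with
$$\rho=\mu-z\bar y-u\bar v,\qquad \omega=\nu-zv-uy,$$
and the negative gradients are
$$RQ=[\rho y+\omega\bar v,\ \rho v+\omega\bar y],\qquad R^\top P=[\bar\rho z+\omega\bar u,\ \bar\rho u+\omega\bar z]. \tag{3}$$

## 4 Why modes in phase can create a constant imbalance

**Theorem 2.** *Let $M=I_2$ and $d=2$. Call a run lopsided if $\mathcal L\le2\eta^2$ and $\|P\|_F\ge(1+c)\|Q\|_F$ at all sufficiently late times. There is an absolute constant $c>0$ such that the following hold for every sufficiently small $\eta$.*

*(a) At the constant learning rate $\eta$, a nonempty open set of initializations with $\|P\|_F,\|Q\|_F\le5\eta$ gives lopsided runs.*

*(b) There is a deterministic, nonincreasing, eventually constant schedule with values in $[0.99\eta,\eta]$ under which Gaussian initialization gives a lopsided run with probability at least $\pi(\alpha/\eta)>0$. The function $\pi$ does not depend on $\eta$.*

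This section analyzes the oscillation, and Section 5 completes the proof. In both sections, implied constants are absolute. We fix a small constant $\varepsilon$ and then take $\eta$ sufficiently small.

### 4.1 The frozen components act as weight decay

While $P,Q,R$ have positive determinants, both updates are rotations, so $u$ and $v$ are frozen. Absorb the phase of $1-2u\bar v$ into $y$, and put
$$m=|1-2u\bar v|,\quad r=m-z\bar y,\quad a=|z|,\quad b=|y|,\quad A=a^2+|u|^2,\quad B=b^2+|v|^2.$$
By (3), the update is $(z',y')=(z+\eta e_1,\ y+\eta e_2)$, where $e_j=G_j/D_j$, $D_j=|G_j|$ and
$$G_1=my-Bz=ry-|v|^2z,\qquad G_2=mz-Ay=\bar rz-|u|^2y. \tag{4}$$
The loss is $\mathcal L=|r|^2+|v|^2a^2+|u|^2b^2+\text{const}$, and $G=-\frac12\nabla\mathcal L$. This is a complex scalar factorization problem with unequal weight decays.

We measure misalignment by $\ell=\operatorname{Im}(z\bar y)$. The new pair $(z',y')$ is a real linear combination of $(z,y)$, so
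$$\ell'=\Lambda\ell,\qquad \Lambda=\Big(1-\frac{\eta B}{D_1}\Big)\Big(1-\frac{\eta A}{D_2}\Big)-\frac{\eta^2m^2}{D_1D_2}. \tag{5}$$

Suppose that $a,b=O(1)$ and $r,u,v=O(\eta)$. Then $|\rho|=|r|+O(\eta^2)$ and $(D_1,D_2)=|r|(b,a)+O(\eta^2)$. Expanding the squares in $S$ gives $S=4|\rho|^2+4|\omega|^2-4\eta(D_1+D_2)+2\eta^2(A+B)$, so
$$S=\big(2|r|-\eta(a+b)\big)^2+\eta^2(a-b)^2+4|\omega|^2+O(\eta^3). \tag{6}$$

Call a state *confined* at rate $\eta$ if $|u|,|v|\le2\varepsilon\eta$, $\det R>0$ and $S\le9\varepsilon^2\eta^2$.

**Lemma 3.** *At a confined state both updates are rotations, and each of $a$, $b$, $|r|/\eta$, $D_j/\eta$ and $-\Lambda$ equals $1+O(\varepsilon)$. The singular values of $R$ and of both gradients are $\eta(1+O(\varepsilon))$. The next state is confined.*

*Proof.* Theorem 1 gives $a-b=O(\varepsilon)$, and (1) gives $|1-ab|\le\eta(b+1)$. Hence $a,b=1+O(\varepsilon)$, and $P,Q$ have positive determinants. By (1), $R$ is within $3\varepsilon\eta$ of $\eta UQ^\top$. This gives the singular values, and the other estimates follow from (4) and (5). Likewise $R'$ is within $3\varepsilon\eta$ of $-\eta UQ'^\top$, so $\det R'>0$. Finally, $S'\le S$. ∎

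### 4.2 The asymmetry of the oscillation is nearly conserved

Let $J=\mathcal L'-\mathcal L$. It vanishes when the two ends of the oscillation have equal loss.

**Lemma 4.** *From a confined state, at constant rate,*
$$|J''-J|\le C(\eta^3+|J|)\,\frac{S-S''}{\eta^2}. \tag{7}$$
*With $\tau=\eta+|J|/\eta^2$, the following holds at this state and the next three:*
$$(D_1,D_2)=\tfrac\eta2(a+b)(b,a)+O(\tau\eta). \tag{8}$$

*Proof.* By (4), $e_1=\hat r\hat y+O(\eta)$ and $e_2=\bar{\hat r}\hat z+O(\eta)$. Displace $(z,y)$ by $(e_1\zeta_1,e_2\zeta_2)$ with $|\zeta|=O(\eta)$, and put $w=b\zeta_1+a\bar\zeta_2$. Then $\Delta r=-\hat rw+O(\eta|\zeta|)$, so
$$\Big(\frac{\Delta G_1}{e_1},\frac{\Delta G_2}{e_2}\Big)=-(bw,a\bar w)+O(\eta|\zeta|), \tag{9}$$
$$\Delta\mathcal L=-2\sum_jD_j\operatorname{Re}\zeta_j+|w|^2+O(\eta|\zeta|^2). \tag{10}$$
Define turning angles by $e_j'=-e_j\exp(i\theta_j)$. By (2), $|\theta|^2=O((S-S')/\eta^2)=O(\varepsilon^2)$.

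One step corresponds to $\zeta=(\eta,\eta)$, so (9) gives
$$\big(D_j+D_j'\exp(i\theta_j)\big)_{j=1,2}=\eta(a+b)(b,a)+O(\eta^2).$$
The imaginary part gives $\theta=O(\eta)$, and the real part then determines $D_j+D_j'$. Also $J=|r'|^2-|r|^2+O(\eta^3)$, so $D_j'-D_j=O(\tau\eta)$. This proves (8) at the first two states. Repeating the one-step identity proves it at the others.

Two steps correspond to $\zeta_j=\eta(1-\exp(i\theta_j))$. Put $\chi=b\theta_1-a\theta_2$ and $\psi=\theta_1+\theta_2$, so that $w=-i\eta\chi+O(\eta^2|\theta|)$. The imaginary part of $\Delta G_j/e_j$ is now $D_j''\sin(\theta_j+\theta_j')$. By (8) and (9),
$$\theta+\theta'=\frac{2\chi}{a+b}(1,-1)+O(\tau|\theta|).$$
Thus $\chi'=\chi+O(\tau|\theta|)$ and $\psi'=-\psi+O(\tau|\theta|)$.

Since $(a+b)(b\theta_1^2+a\theta_2^2)=\chi^2+ab\psi^2$, equations (8) and (10) give
$$\mathcal L''-\mathcal L=\tfrac{\eta^2}{2}(\chi^2-ab\psi^2)+O(\tau\eta^2|\theta|^2).$$
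The same expression therefore equals $\mathcal L'''-\mathcal L'$, with an error of the same order. Subtracting proves (7). ∎

### 4.3 A symmetric oscillation selects an unbalanced ratio

**Lemma 5.** *Start from a confined state with $\ell\neq0$ and $|J|\le\varepsilon\eta^3$, and hold the rate constant. Every limit point of the even iterates satisfies $2|r|=\eta(a+b)+O(\eta^2)$ and*
$$\boxed{\ \frac{a^2}{b^2}=\frac{\eta^2+4|u|^2}{\eta^2+4|v|^2}+O(\eta).\ }$$

*Proof.* The total decrease of $S$ is at most $9\varepsilon^2\eta^2$. Summing (7) gives $|J|\le2\varepsilon\eta^3$ at all even times. Each limit point thus lies on a two-cycle satisfying (8) with $\tau=O(\eta)$. This gives the claim about $|r|$.

*Aligned limits are impossible.* Suppose a limit cycle has $\ell=0$. After removing a common phase, its points are $(z,y)=(a_0\mp h,\ b_0\mp h)$, where $h=\eta/2$ and $a_0,b_0=1+O(\varepsilon)$ are real. Put $r_0=m-a_0b_0-h^2$. The two losses differ by
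$$4h\big(|v|^2a_0+|u|^2b_0-(a_0+b_0)r_0\big),$$
so $r_0=O(\varepsilon h^2)$.

Treat $h$ and the five numbers $(a_0,\ b_0,\ r_0/h^2,\ |u|^2/h^2,\ |v|^2/h^2)$ as independent variables. At the lower point, $G_j/h$ is a polynomial in them. It equals $2$ when $h=0$ and the five numbers take the base value $(1,1,0,0,0)$. Near there, (5) is therefore an analytic function $\Lambda(h)$. Substitution shows that $\Lambda(0)=-1$ identically, and that the factor at the upper point is $\Lambda(-h)$. Hence $(\Lambda(h)\Lambda(-h)-1)/h^2$ is analytic.

At the base value,
$$\Lambda(h)=h^2-\frac{(1+h^2)^2}{(1-h)^2},\qquad \Lambda(h)\Lambda(-h)=\frac{1+3h^2+4h^4}{1-h^2}=1+4h^2+O(h^4).$$
By continuity, $\Lambda\Lambda'>1$ on every aligned limit cycle when $\varepsilon$ and $\eta$ are small.

By compactness, $|\ell|$ then increases over two steps at every late even time when it is small enough. It never shrinks by more than half over two steps. Since it starts nonzero, it stays bounded away from zero, a contradiction.

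*Misaligned cycles have the stated ratio.* Equation (4) gives
$$\bar zG_1-y\bar G_2=F,\qquad F=|u|^2b^2-|v|^2a^2.$$
At the two points of a cycle this reads
$$D_1\bar ze_1-D_2y\bar e_2=F,\qquad D_1'(\bar ze_1+\eta)-D_2'(y\bar e_2+\eta)=-F'.$$
Since $\operatorname{Im}(\bar ze_1)=-m\ell/D_1\ne0$, the imaginary parts force $D_2/D_1=D_2'/D_1'$. Divide the equations by $D_1$ and $D_1'$ and subtract:
$$\eta\Big(\frac{D_2}{D_1}-1\Big)=\frac F{D_1}+\frac{F'}{D_1'}.$$
Now (8) and $F'=F+O(\eta^3)$ give $\eta^2(a^2-b^2)=4F+O(\eta^3)$, which is the boxed formula. ∎

## 5 The staircase learning rate schedule

Lemma 5 needs a nearly symmetric oscillation. We first show that small initializations reach a confined state. We then lower the learning rate in tiny decrements, so that the oscillation is nearly symmetric on one of the resulting plateaus.

Let $\delta=\varepsilon^5$. Choose $p_0\in[2\eta,3\eta)$ and an integer $k$ such that $p_t=p_0+t\eta$ satisfies $|p_k-1+\eta/2|\le\delta\eta$. Let $\mathcal B$ be the set of initializations with
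$$|z-p_0|,\quad|y-p_0|,\quad|u-\varepsilon\eta|,\quad|v|\ \le\ \delta^2\eta.$$

**Lemma 6.** *From any point of $\mathcal B$, the first $k$ steps at rate $\eta$ are rotations. The resulting state is confined, with $a,b=p_k+O(\delta^2\eta)$, $\ell=O(\eta^2)$ and $S=(4\varepsilon^2+O(\delta^2))\eta^2$. If $\ell\neq0$ initially, then $\ell\ne0$ at time $k$.*

*Proof.* We maintain by induction that $|a-p_t|,|b-p_t|\le2\delta^2\eta$, $\operatorname{Re}(z\bar y)>0$ and $|\ell|\le|\ell_0|=O(\delta^2\eta^2)$.

Write $p=p_t$. These bounds give $r=1-p^2+O(\delta^2\eta)$, where $1-p^2\ge0.9\eta$, and $|\omega|\le2\varepsilon\eta$. So $P,Q,R$ have positive determinants, and $D_j=p(1-p^2)(1+O(\varepsilon))$. For $t<k$ we have $2\eta\le p\le1-1.4\eta$, and (5) gives
$$1-\Lambda=(1+O(\varepsilon))\Big(\frac{2\eta p}{1-p^2}+\frac{\eta^2(1+p^2)}{p^2(1-p^2)}\Big)\in(0,1).$$
Indeed, the two terms are at most $0.72$ and $0.26$. Thus $|\ell|$ does not increase, and it stays nonzero if it starts nonzero.

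The angle between $e_1$ and $z$ is acute, with sine
$$\frac{m|\ell|}{aD_1}=O\Big(\frac{\delta^2\eta^2}{p^2(1-p^2)}\Big).$$
The squares of these bounds sum to $O(\delta^4)$. Hence $a$ grows by $\eta$ per step, up to a total error $O(\delta^4\eta)$. The same holds for $b$, and neither direction turns enough in one step to change the sign of $\operatorname{Re}(z\bar y)$. This closes the induction. Equation (6) gives $S$. ∎

**Proof of Theorem 2(a).** Choose $p_k$ with $p_k^2+(p_k+\eta)^2=2-\varepsilon^2\eta^2$. From the center of $\mathcal B$ we have $z=y=p_t$ and $\mathcal L=(1-p_t^2)^2+\varepsilon^2\eta^2p_t^2$ for $t\le k+1$. So $J=0$ at time $k$. By continuity, Lemma 5 applies to every nearby initialization with $\ell\ne0$. It gives $a^2/b^2=1+4\varepsilon^2+O(\delta)$ at late times. Since $\|P\|_F/\|Q\|_F=a/b+O(\eta^2)$, we may take $c=\varepsilon^2$. Lemma 3 bounds the loss. ∎

**Proof of Theorem 2(b).** Choose $p_k=1-\eta/2+\delta\eta$ and $N=\lceil1/\eta\rceil$. Take $k$ steps at rate $\eta$. Then run plateaus at the rates
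$$\eta^{(j)}=\eta(1-4\delta j/N),\qquad j=0,\dots,N.$$
The last plateau is infinite. The others have even lengths, chosen below. Start in $\mathcal B$ with $\ell\neq0$.

*The run stays confined.* Lowering the rate by $\Delta\eta$ changes $\sqrt S$ by at most $3\Delta\eta$, and the steps never increase $S$. All the drops together thus add at most $12\delta\eta$ to $\sqrt S$. By Lemmas 3 and 6, the state stays confined at the current rate, with $\ell\neq0$. The total increase of $S$ is $O(\delta\eta^2)$, and its total decrease is $O(\varepsilon^2\eta^2)$.

*One plateau is nearly symmetric.* At time $k$ we have $|r|=\eta(1-2\delta+O(\delta^2))$ and $|r'|=\eta(1+2\delta+O(\delta^2))$. So $J=(8+O(\delta))\delta\eta^2$.

At a fixed state, the derivative of $J$ with respect to the rate is $4\eta(1+O(\varepsilon))$, by (9). Each drop therefore lowers $J$ by $O(\delta\eta^3)$, and together they lower it by $(16+O(\varepsilon))\delta\eta^2$. By (7), the plateaus change it by only $O(\varepsilon^2\delta\eta^2)$ in total.

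Hence some plateau starts with $J\ge0$ while the next starts with $J<0$. Applying (7) to the first of these plateaus shows that its starting value satisfies $J\le O(\delta\eta^3)+O(\varepsilon^2)(\eta^3+J)$. So $J\le\varepsilon\eta^3$, as Lemma 5 requires.

*The imbalance persists.* Put $\kappa=a/b$ and $\kappa_*=\sqrt{1+4\varepsilon^2}$. We have $ab=1+O(\eta)$ and $|\omega|=\varepsilon\eta b+O(\delta^2\eta)$. On plateau $j$, equation (6) becomes
$$\frac S{\eta^2}=\Big(\frac{2|r|-\eta^{(j)}(a+b)}{\eta}\Big)^2+\frac{(\kappa-\kappa_*)^2}{\kappa}+2\kappa_*-2+O(\delta). \tag{11}$$
By Lemma 5, a nearly symmetric plateau that is held long enough achieves
$$S/\eta^2\le2\kappa_*-2+C\delta \tag{12}$$
for an absolute constant $C$. Later drops add only $O(\delta)$ to the left side. By (11), from then on
$$\kappa=\kappa_*+O(\sqrt\delta)=1+2\varepsilon^2+O(\varepsilon^{5/2}).$$
The run is lopsided with $c=\varepsilon^2$.

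*Choice of lengths.* Choose the plateau lengths in order. Given the earlier lengths, consider the initializations in $\mathcal B$ for which plateau $j$ starts with $\ell\neq0$ and $|J|\le\varepsilon\eta^3$. Each reaches (12) in finite time if that rate is held. Make the plateau so long that those which have not yet done so occupy at most a fraction $1/(2N)$ of the volume of $\mathcal B$.

At least half of $\mathcal B$ then gives lopsided runs. Its volume is a constant times $\eta^8$, and the Gaussian density on it is at least $\eta^{-8}$ times a positive function of $\alpha/\eta$. ∎

## 6 Why modes out of phase can leave a balanced cycle

Our second example needs neither a staircase nor repeated singular values. Fix $n=d\ge2$. Let $s_1=s_2=1$, and let $s_3,\dots,s_n$ be distinct positive numbers other than $1$.

For $M=\operatorname{diag}(m_i)$, write $\sqrt{m_i}=(k_i+f_i)\eta$, with $k_i$ an integer and $0\le f_i<1$. Call $M$ *admissible* if
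$$|\sqrt{m_i}-s_i|<\eta^{2/3},\qquad \tfrac14<f_i<\tfrac34,\qquad k_1-k_2\text{ is odd},\qquad f_1+f_2<0.9.$$
Admissible spectra form an open set. They fill a fraction of the box defined by the first condition that stays bounded below as $\eta\to0$.

**Theorem 7.** *Fix a sufficiently small $\eta$ and an admissible $M$. Use Gaussian initialization and the schedule $\sqrt\alpha,\sqrt\alpha,\eta,\eta,\dots$. As $\alpha\to0$, with probability at least $\frac12-o(1)$, Muon converges to a two-cycle on which*
$$\boxed{\ \|P^\top P-Q^\top Q\|_F^2=32(1-f_1-f_2)\,\eta+o(\eta).\ }$$
*The error $o(\eta)$ is independent of $\alpha$ and uniform over admissible targets.*

*Proof.* **The warm-up aligns the factors.** Let $W_1=\widehat{MQ_0}$ and $W_2=\widehat{MP_0}$. These are independent Haar orthogonal matrices. Condition on $\det W_1=\det W_2$, which has probability $\frac12$. Then $W_1+W_2$ is almost surely invertible, because $\det(I+W)$ is a nonzero analytic function on $SO(n)$.

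As $\alpha\to0$, we have $(P_1,Q_1)/\sqrt\alpha\to(W_1,W_2)$. Since $\widehat{MW_j}=W_j$, both $P_2/\sqrt\alpha$ and $Q_2/\sqrt\alpha$ tend to $W_1+W_2$. So $P_3$ and $Q_3$ tend to $\eta W$ for a common orthogonal matrix $W$. Muon commutes with right multiplication of both factors by $W$, so we take $W=I$.

From $P=Q=\eta I$, mode $i$ grows until it alternates between $k_i\eta$ and $(k_i+1)\eta$. Let $X_*$ be a point of this balanced cycle. The gradients along the way are invertible, so our run is arbitrarily close to $X_*$ at a fixed time. Its law at that time gives zero mass to null sets, outside an event of probability $o(1)$ (Appendix A).

**An invariant plane leads away from balance.** Modes 1 and 2 are out of phase because $k_1-k_2$ is odd. Let $\Pi$ be the plane through $X_*$ in which only the leading $2\times2$ blocks vary, according to
$$P=[z,u],\qquad Q=[z,\bar u],\qquad z=\tfrac\eta2(k_1+k_2+1),\qquad u=\xi+i\beta.$$
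On $\Pi$ the balance defect is $32z^2\beta^2$. Put
$$\gamma=z^2-\mu=(1-f_1-f_2)\eta+O(\eta^{4/3}).$$

For the rest of this step, all quantities refer to the leading block. We have $\rho=-\gamma-u^2$ and $\omega=\nu-2z\xi$. While $\det R<0$ and $|u|<z$, both updates are reflections. By (3), the block keeps its form and
$$u'=u+\eta\widehat G,\qquad G=\rho\bar u+\omega z.$$
Taking imaginary parts gives
$$\beta'=\beta\Big(1+\frac\eta{|G|}(\gamma-\beta^2-\xi^2)\Big). \tag{13}$$

At $X_*$, both staggered residuals are diagonal with entries $m_i-k_i(k_i+1)\eta^2$, of modulus at most $\eta/2+o(\eta)$. Orbits in $\Pi$ that start close enough to $X_*$ therefore have $S\le1.03\eta^2$. The symmetry between the factors gives $\|T\|_F=\|\tilde T\|_F\le0.72\eta$.

We claim that such orbits always satisfy $\det R<0$, $|\omega|\le2\eta$ and $\beta^2\le2\gamma$. These bounds give $\xi=O(\eta^{2/3})$ and $P,Q=I+O(\sqrt\eta)$. By (1), both $R$ and $R'$ then have negative determinant and singular values at least $0.27\eta$, and
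$$0.48\eta\le|\omega|,\ |\omega'|\le1.52\eta. \tag{14}$$
Thus $|G|\asymp\eta$, and (13) preserves $\beta^2\le2\gamma$. The claim follows by induction.

If $\beta\neq0$ initially, (13) shows that every limit point has $\beta^2=\gamma+O(\eta^{4/3})$. By Theorem 1, each lies on a two-cycle. We call these the *sheared cycles*. Their balance defect is $32\gamma+o(\eta)$.

**Almost every nearby orbit follows the plane.** Appendix A shows that $X_*$ has exactly one unstable multiplier, whose eigenvector is tangent to $\Pi$. Its other multipliers, and all multipliers of the sheared cycles, have modulus less than one.

Take any sequence of states tending to $X_*$ outside the null set of Lemma 8(ii). Along a subsequence, suitable iterates converge to a point of $\Pi$ near $X_*$ that is not on a two-cycle. That point has $\beta\ne0$, so its orbit accumulates at a sheared cycle. By continuity and Lemma 8(i), the orbits in the subsequence eventually converge to two-cycles arbitrarily close to it.

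Since the sequence was arbitrary, almost every point in some neighborhood of $X_*$ converges to a two-cycle with defect $32\gamma+o(\eta)$. Our run enters that neighborhood with conditional probability tending to one. ∎

Once either imbalance has formed, geometric annealing at a fixed ratio cannot remove it. The remaining steps move the factors by $O(\eta)$, while $\|P^\top P-Q^\top Q\|_F$ has order $1$ in Theorem 2 and order $\sqrt\eta$ in Theorem 7.

**Limitations.** Both effects develop while the learning rate is held after saturation, so they do not conflict with RSK's experiments that anneal after a fixed flow time. Theorem 2 treats one target and gives small, unoptimized constants. We do not bound its plateau lengths, and we do not show that the open set in part (a) has probability bounded below. Theorem 1 controls the difference of the spectra but does not prove that the iterates are bounded. We do not treat momentum or approximate orthogonalization.

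## References

- S. Arora, Z. Li, A. Panigrahi (2022). Understanding gradient descent on edge of stability in deep learning. arXiv:2205.09745.
- S. Du, W. Hu, J. Lee (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS.
- A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, Q. Qu (2025). Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531.
- E. Goles-Chacc, F. Fogelman-Soulié, D. Pellegrin (1985). Decreasing energy functions as a tool for studying threshold networks. Discrete Applied Mathematics 12.
- A. Gonon, A.-A. Muşat, N. Boumal (2026). Insights on Muon from simple quadratics. arXiv:2602.11948.
- K. Jordan et al. (2024). Muon: an optimizer for hidden layers in neural networks.
- C. Kang, J. Yun, B. Shin, Y. Cho, C. Yun (2026). Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385.
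- A. Kumar (2026). Can representation learning decouple from loss minimization? Polar updates have an answer. arXiv:2609.36240.
- J. Ma, Y. Huang, Y. Chi, Y. Chen (2026). Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
- L. Mirsky (1960). Symmetric gauge functions and unitarily invariant norms. Quarterly Journal of Mathematics 11.
- M. Rhee, J. Simon, D. Karkada (2026). Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509.
- M. Sabanayagam, S. Lucey (2026). Optimizer geometry sets the pace: spectral learning dynamics in matrix factorization. arXiv:2610.04249.
- M. Shub (1987). *Global Stability of Dynamical Systems.* Springer.
- Y. Wang, M. Chen, T. Zhao, M. Tao (2022). Large learning rate tames homogeneity: convergence and balancing effect. ICLR.

## Appendix A: Multipliers of the cycles

Let $\Phi$ be one Muon step and $\Psi=\Phi^2$. Where the gradients are invertible, $\Phi$ is analytic and $D\Phi-I$ takes values in
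$$\mathcal T=\{(U\Omega_1,V\Omega_2):\ \Omega_1,\Omega_2\text{ skew-symmetric}\}.$$
This space is the same at both points of a two-cycle. The *multipliers* of the cycle are the eigenvalues of $D\Psi$ on $\mathcal T$.

**Diagonal states.** Let $P=Q=\operatorname{diag}(p_i)\succ0$, $r_i=m_i-p_i^2\neq0$ and $\varsigma=\operatorname{sign}(r_ir_j)$. At $G=RQ$, the derivative of the polar factor is
$$d\widehat G_{ij}=\frac{dG_{ij}-\varsigma\,dG_{ji}}{|G_{ii}|+|G_{jj}|}.$$
Let $E_{ij}$ denote the matrix units. The perturbations $dP=E_{ij}-\varsigma E_{ji}$, $dQ=\pm dP$ span $\mathcal T$. They are eigenvectors of $D\Phi$ with eigenvalues
$$1-\eta\,\frac{(p_i\mp\varsigma p_j)^2\mp(r_i+r_j)}{|r_i|p_i+|r_j|p_j}. \tag{15}$$

**Null sets.** The Jacobian determinant at a diagonal state is the product of the numbers (15). None vanishes identically in $p$, because locally the denominator is cubic and the numerator is at most quadratic. So the Jacobian is nonzero almost everywhere on each connected component of $\{\det P\det Q\det R\neq0\}$ that contains such a state. On that component, and on its images under right orthogonal multiplication, preimages of null sets are null.

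With conditional probability $1-o(1)$, these components contain every state of our run until it arrives near $X_*$. The first three states are small with $\det P\det Q>0$, so they connect within a component to a small multiple of $(W,W)$ for some orthogonal $W$. The later states are close to the diagonal orbit.

**The pair $(1,2)$.** At the cycles of Section 6, the block structure splits $\mathcal T$ into the two directions of this pair and an invariant complement. Put $e=\widehat G$. Differentiating (3) gives
$$dG=-|u|^2(du+\overline{dv})+\rho\,dv-z^2(du+dv).$$
By the symmetry $(u,v)\mapsto(\bar v,\bar u)$, the eigenvectors are $(du,dv)=(ie,\mp i\bar e)$. The first is tangent to $\Pi$. Their one-step eigenvalues are $1-\eta K_j/|G|$, where
$$K_1=z^2+2|u|^2-\operatorname{Re}\big((z^2-\rho)\bar e^2\big),\qquad K_2=z^2+\operatorname{Re}\big((z^2-\rho)\bar e^2\big).$$

On the balanced cycle, $K_1=\xi^2-\gamma<0$ at both points, so the first multiplier exceeds one. Also $K_2=2z^2+\gamma+\xi^2$ and $G=z\nu-K_2\xi$. Multiplying the two one-step eigenvalues gives the second multiplier exactly:
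$$1-\frac{z\nu\eta^2(\xi+\xi')}{|G||G'|}.$$
It lies in $(0,1)$, because $\xi+\xi'=(k_1-k_2)\eta$ has the sign of $\nu$ and both are small.

On a sheared cycle, $|u|^2=\gamma+O(\eta^{4/3})$, $\rho=O(\eta^{7/6})$ and $\operatorname{Im}e=O(\eta^{5/6})$. Hence $K_1=2\gamma+o(\eta)$ and $K_2=2z^2+o(\eta)$ at both points. Moreover,
$$\operatorname{Re}G=z\nu-(2z^2+\gamma+|u|^2)\xi,\qquad |u'|^2-|u|^2=O(\eta^{5/3}).$$
Subtracting the two values of $\operatorname{Re}G$ gives $|G|+|G'|=\eta(2z^2+2\gamma+o(\eta))$. Both multipliers therefore equal
$$1-\frac{\eta^2(4\gamma+o(\eta))}{|G||G'|}\in(0,1).$$

**The other pairs.** Let $\eta\to0$ along any sequence of these balanced or sheared cycles. Then $P,Q\to\operatorname{diag}(s_i)$. Along a subsequence, the two values of $R/\eta$ converge to diagonal matrices whose $i$th entries have opposite signs and moduli $2s_i\varphi_i$ and $2s_i(1-\varphi_i)$. Admissibility and (14) give $\varphi_i\in[0.2,0.8]$.

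The derivative $D\Phi$ is continuous in $(P,Q,R/\eta,\eta)$ up to $\eta=0$, so we may compute its limit from (15). Both multipliers of the pair $(i,j)$ tend to
$$1-\frac{(s_i^2-s_j^2)^2}{4\varphi(1-\varphi)(s_i^2+s_j^2)^2},\qquad \varphi=\frac{s_i^2\varphi_i+s_j^2\varphi_j}{s_i^2+s_j^2}\in[0.2,0.8].$$
For $s_i\ne s_j$ this lies in $(-0.6,1)$. Thus all remaining multipliers have modulus less than one for small $\eta$.

## Appendix B: Orbits near a two-cycle

**Lemma 8.** *Let $X_*$ lie on a two-cycle with invertible gradients.*

*(i) If all multipliers have modulus less than one, then the $\Psi$-orbit of each nearby $X$ converges to a point of a two-cycle within $O(\|X-X_*\|)$ of $X_*$.*

*(ii) Suppose one multiplier exceeds one and the others have modulus less than one. Let $\Pi$ be a locally $\Psi$-invariant plane through $X_*$ that contains the unstable direction, and fix a sufficiently small ball about $X_*$. There is a null set $Z$ with the following property. Every sequence $X^l\to X_*$ outside $Z$ has a subsequence for which some iterates $\Psi^{N_l}(X^l)$ converge to a point of $\Pi$ in the ball that is not on a two-cycle.*

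*Proof.* Near $X_*$, define
$$g(X)=\big(\log(-U^\top U'),\ \log(-V^\top V')\big).$$
This analytic map takes values in pairs of skew-symmetric matrices and vanishes exactly on two-cycles. We have $\Psi(X)-X=L(X)g(X)$, where $L$ is continuous and $L(X_*)$ is an isomorphism onto $\mathcal T$.

It follows that $g(\Psi X)=\Gamma(X)g(X)$ with $\Gamma$ continuous. The matrix $\Gamma(X_*)=I+Dg\,L$ is similar to $D\Psi|_{\mathcal T}$. In case (i), $g$ therefore decays geometrically in an adapted norm, and the total displacement is $O(\|g(X)\|)$.

In case (ii), $Dg\,L$ is invertible, so $\ker Dg$ is a complement of $\mathcal T$. On it, $D\Psi(X_*)$ is the identity. Thus, in an adapted norm, $D\Psi(X_*)$ is nonexpansive on an invariant complement of the unstable direction.

Take the ball small enough that the cone of differences dominated by their unstable component is preserved and expanded. Two distinct points on a line parallel to the unstable direction then cannot both stay in the ball forever. By Fubini's theorem, the set $Z$ of points that stay forever is null.

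Along any other orbit in the ball, $g$ decays geometrically while its stable component dominates. Once its unstable component dominates, it continues to do so and grows by a factor at least $\lambda>1$ per iteration. The distance traveled up to any time is thus bounded by a constant times the sum of the initial and current values of $\|g\|$.

Since the orbit of $X^l$ leaves the ball, $\|g\|$ first reaches some fixed small positive level inside it, at a time $N_l\to\infty$. For each fixed $j$,
$$\|\Psi^{N_l-j}(X^l)-X_*\|\le C\lambda^{-j}+o(1).$$
A diagonal subsequence gives a backward orbit $(Y_{-j})_{j\ge0}$ with $\|Y_{-j}-X_*\|\le C\lambda^{-j}$ and $g(Y_0)\ne0$.

Modulo $\Pi$, the derivative $D\Psi(X_*)$ is nonexpansive. Because $\Pi$ is invariant, the distance to $\Pi$ grows by a factor at most $1+O(\lambda^{-j})$ from $Y_{-j}$ to $Y_{-j+1}$. These factors have a finite product, and the distance from $Y_{-j}$ to $\Pi$ tends to zero. Hence $Y_0\in\Pi$. ∎
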